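# A Short Correctness Proof of the Inside-Outside Algorithm for Macro Grammars

Claude

*Autonomous unpublished manuscript*

## Abstract

Kambe, Kobayashi, Sato, Shinohara, and Yoshinaka designed a type-based inside-outside algorithm for stochastic macro grammars and showed that its iterations never lower the likelihood. We give a short, self-contained proof of this theorem. The inside weights of a term are collected into one triangular matrix of polynomials, so that concatenation becomes matrix multiplication and parameter passing becomes substitution into polynomials. This removes the need for a correspondence between type derivations and rewriting sequences. One line of linear algebra and the AM-GM inequality then finish the proof.

**Keywords:** macro grammars, inside-outside algorithm, intersection types, formal power series

## 1. Introduction

The inside-outside algorithm of Baker (1979) fits the rule probabilities of a context-free grammar to a sample of words. Kambe et al. (2021a) carried it over to OI macro grammars (Fischer, 1968), whose non-terminals have parameters. Their main result (Theorem 10) says that no iteration lowers the likelihood of the sample. It depends on their Theorem 8, which expresses the probability of a word as a sum over intersection type derivations. In this paper we prove both theorems from the definitions.

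The difficulty comes from copying. Probabilities are defined by rewriting, which duplicates arguments and then rewrites the copies independently. The algorithm, on the other hand, analyzes the body of a rule separately from its arguments. Kambe et al. connect the two views by a correspondence between rewriting sequences and type derivation trees. Since weights are summed, that route requires more than the preservation of typability: derivations must be carried across substitutions in both directions, with none lost or repeated.

Our idea is to sum over the derivations first. We treat each binding $x:[i,j]$ as an indeterminate and each type environment as a monomial. All the inside weights of a term $t$ then form a single matrix $[\![t]\!]$, and the typing rules give

$$[\![t]\!]=\sum_{t\Rightarrow_r t'} z_r\,[\![t']\!]$$

whenever $t$ can be rewritten, where $z_r$ is the weight of rule $r$. Iterating this identity proves their Theorem 8. It also shows that the recursions used by the algorithm are well founded. We never carry a derivation tree across a rewriting step, and we need no description of outside probabilities by trees with holes.

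**Related Work.** The algorithm and both theorems are due to Kambe et al. (2021a), who defer the proofs to an extended version (Kambe et al., 2021b). We have not had access to that version, so our comparison is with the argument outlined in the conference paper. We know of no other proof.

Our tools have well-known origins. Triangular matrices were used for parsing by Valiant (1975), and a fixed-point semantics for OI grammars was given by Engelfriet and Schmidt (1977). Reading programs as power series goes back to Girard (1988) and underlies the weighted relational models of Laird et al. (2013). Ehrhard et al. (2014) describe the coefficients of such series by intersection type derivations, and Dal Lago et al. (2026) use them to study termination of probabilistic recursion schemes. Lemma 7 below is an elementary adequacy theorem in this tradition. The view of outside probabilities as derivatives is explained by Eisner (2016). Our final estimate is the classical one behind the Baum–Eagon inequality and the EM algorithm (Baum and Eagon, 1967; Dempster et al., 1977; Lafferty, 2000). We contribute the matrix reading of this type system and the proof it yields. No result from these works is assumed.

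**Structure of the Paper.** Sections 2 and 3 recall the grammars and the algorithm, and state the theorems. Section 4 proves them, and Section 5 concludes.

## 2. Stochastic Macro Grammars

**Definition 1 (Stochastic macro grammars)** A *stochastic macro grammar* (SMG) $\mathcal G$ has finitely many terminals $a$, finitely many non-terminals $F$ with arities, and a start symbol $S$ of arity $0$. Its *terms* are given by

$$t ::= x_\ell \mid a \mid t_1\cdot t_2 \mid F\,t_1\cdots t_k,$$

where $k$ is the arity of $F$ and $\ell$ is at most the largest arity. Each $F$ has a finite set $\mathcal R_F$ of rules $F\,\tilde x\to s$, where $\tilde x=x_1\cdots x_k$ includes all variables of $s$. A function $\phi$ from rules to $[0,1]$ sums to $1$ on every $\mathcal R_F$.

A term without non-terminals is *normal*. The letter $u$ always denotes a normal term, which we identify with the string it spells. Any other term is uniquely of the form $C[F\,\tilde t\,]$, where the displayed $F$ is the leftmost non-terminal. Only concatenations lie above the hole of $C$. Such a term has exactly one rewriting step for each rule $r=(F\,\tilde x\to s)$:

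$$C[F\,\tilde t\,]\Rightarrow_r C\big[[\tilde t/\tilde x]s\big].$$

We write $\Rightarrow^*_\rho$ for rewriting along a sequence of rules $\rho=r_1\cdots r_m$. Take commuting indeterminates $z_r$, one per rule, and let $z^\rho=z_{r_1}\cdots z_{r_m}$. Products such as $\phi^\rho$ are defined in the same way. For a non-empty word $W$, put

$$P_W=\sum_{S\Rightarrow^*_\rho W}z^\rho,\qquad \mathit{Prob}_{\mathcal G}(W)=P_W(\phi).$$

Let $\|t\|_0$ count the occurrences of terminals, variables and non-terminals in $t$. Let $\|t\|_1$ be the same count without the non-terminals of positive arity. The pairs $\|t\|=(\|t\|_0,\|t\|_1)$ are ordered lexicographically.

**Definition 2 (Expansive grammars)** An SMG is *expansive* if $S$ occurs in no right-hand side, and every rule $F\,\tilde x\to s$ with $F\ne S$ satisfies one of the following:

- all of $\tilde x$ occur in $s$, and $\|F\,\tilde x\|<\|s\|$;
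- $F$ has arity $0$ and $s$ is a terminal.

Kambe et al. assume the first alternative throughout. We add the second so that Chomsky normal form is covered. The next lemma extends their Lemma 5 to open terms.

**Lemma 3** *Let $\mathcal G$ be expansive, and let $t$ be $S$ or a term without $S$. For every $n$, only finitely many sequences $\rho$ rewrite $t$ to a normal term of length at most $n$.*

**Proof** The symbol $S$ disappears after one step and never returns, so we may assume that $t$ does not contain it. Suppose a step rewrites $F\,\tilde t$ by $F\,\tilde x\to s$, where $x_\ell$ occurs $m_\ell\ge1$ times in $s$. It changes $\|\cdot\|$ by

$$\|s\|-\|F\,\tilde x\|+\sum_\ell (m_\ell-1)\big(\|t_\ell\|-(1,1)\big).$$

Both components of the last sum are non-negative. Hence each step lexicographically increases the triple formed by $\|\cdot\|_0$, $\|\cdot\|_1$ and the number of terminals. The first component bounds the other two and ends at most at $n$. So all the triples lie in $\{0,\dots,n\}^3$, and $|\rho|<(n+1)^3$. ∎

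## 3. The Inside-Outside Algorithm

Fix a word $W=a_1\cdots a_n$. The letters $I,J$ denote intervals $[i,j]$ with $1\le i\le j\le n$, and $\sigma$ denotes a set of intervals. An environment $\Gamma$ is a set of bindings $x:J$. We abbreviate $\sigma_1\to\cdots\to\sigma_k\to I$ to $\tilde\sigma\to I$, and $\{x_\ell:J\mid \ell\le k,\ J\in\sigma_\ell\}$ to $\tilde x:\tilde\sigma$. The typing rules of Kambe et al. are as follows, with $\uplus$ denoting disjoint union.

$$\frac{}{x:I\vdash x:I}\ \text{(T-Var)}\qquad\qquad \frac{}{\vdash a_i:[i,i]}\ \text{(T-Term)}$$

$$\frac{\Gamma_1\vdash t_1:[i,m]\qquad \Gamma_2\vdash t_2:[m+1,j]}{\Gamma_1\uplus\Gamma_2\vdash t_1\cdot t_2:[i,j]}\ \text{(T-Concat)}$$

$$\frac{\vdash F:\tilde\sigma\to I\qquad \Gamma_{\ell,J}\vdash t_\ell:J\quad(\ell\le k,\ J\in\sigma_\ell)}{\biguplus_{\ell,J}\Gamma_{\ell,J}\vdash F\,t_1\cdots t_k:I}\ \text{(T-App, }k\ge1)$$

$$\frac{\tilde x:\tilde\sigma\vdash s:I}{\vdash F:\tilde\sigma\to I}\ \text{(T-Rule, for }r=(F\,\tilde x\to s))$$

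Each rule preserves the following property, so it holds for every derivable judgment.

> $(*)$ In $\Gamma\vdash t:I$ or $\vdash F:\tilde\sigma\to I$, the intervals listed in $\Gamma$ or $\tilde\sigma$, counted with repetition, are pairwise disjoint subintervals of $I$. Moreover, $\Gamma$ binds only variables of $t$.

Thus the unions in the rules are automatically disjoint when the premises are derivable. The well-formedness conditions that Kambe et al. impose on types are automatic too.

An *inference* $\alpha\xleftarrow{w}B$ is an instance of a typing rule with conclusion $\alpha$ and a set $B$ of derivable premises. By $(*)$, the premises are distinct and their roles are determined by their types. The weight $w$ is $z_r$ for T-Rule with rule $r$, and $1$ otherwise.

Let $\mathit{in}(\alpha)$ be the sum, over all derivation trees of $\alpha$, of the product of the weights in the tree. It lies in the commutative semiring $K$ of formal power series in the $z_r$ with coefficients in $\mathbb N\cup\{\infty\}$, where $0\cdot\infty=0$. The *inside probability* $\mathit{inside}(\alpha)$ is its value at $z=\phi$. Sorting trees by their last inference gives the inside equations

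$$\mathit{in}(\alpha)=\sum_{\alpha\xleftarrow{w}B}w\prod_{\beta\in B}\mathit{in}(\beta).\tag{1}$$

Write $\alpha_0$ for the judgment $\vdash S:[1,n]$.

**Theorem 4 (Kambe et al., 2021a, Theorem 8)** *For every SMG, $\mathit{in}(\alpha_0)=P_W$. In particular, $\mathit{inside}(\alpha_0)=\mathit{Prob}_{\mathcal G}(W)$.*

Now let $\mathcal G$ be expansive. The *chart* $\mathcal C$ consists of the derivable judgments whose subject is a non-terminal or a subterm of a right-hand side. It is finite and closed under taking premises of inferences. For $\beta\in\mathcal C$, the *outside probability* is given by

$$\mathit{outside}(\beta)=\delta_\beta+\sum_{\alpha\in\mathcal C}\mathit{outside}(\alpha)\,M_{\alpha\beta},\qquad M_{\alpha\beta}=\sum_{\substack{\alpha\xleftarrow{w}B\\ \beta\in B}}w(\phi)\prod_{\gamma\in B\setminus\{\beta\}}\mathit{inside}(\gamma),\tag{2}$$

where $\delta_\beta$ is $1$ for $\beta=\alpha_0$ and $0$ otherwise. The five sums in the outside equations of Kambe et al. correspond to the five roles of $\beta$: either premise of T-Concat, the premise of T-Rule, and an argument or function premise of T-App.

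Let $W_1,\dots,W_Q$ be words of positive probability. For each rule $r=(F\,\tilde x\to s)$, one iteration of the algorithm computes

$$c(r)=\sum_{q=1}^Q\frac{\phi(r)}{P_{W_q}(\phi)}\sum_{\tilde\sigma,I}\mathit{outside}_q(\vdash F:\tilde\sigma\to I)\;\mathit{inside}_q(\tilde x:\tilde\sigma\vdash s:I).\tag{3}$$

Here the subscript $q$ refers to $W_q$, and summands whose second judgment is underivable are zero. The iteration then sets

$$\phi'(r)=c(r)/c_F,\qquad\text{where } c_F=\sum_{r'\in\mathcal R_F}c(r').$$

If $c_F=0$, we leave $\phi$ unchanged on $\mathcal R_F$. The *likelihood* is $L(\phi)=\prod_q P_{W_q}(\phi)$.

**Theorem 5 (correctness; Kambe et al., 2021a, Theorem 10)** *For every expansive SMG with $L(\phi)>0$, the iteration is well defined and $L(\phi')\ge L(\phi)$. Equality holds only if $\phi'=\phi$.*

Since we allow zero rule probabilities, the theorem applies again to $\phi'$, and hence to every iteration.

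**Remark 6** Two points of presentation differ from Kambe et al. (2021a).

(i) Their recursive equations obtain the environments of premises by restricting $\Gamma$ to intervals. The condition that these pieces exhaust $\Gamma$ belongs to the typing rules but is left tacit in the equations. We have built it into (1) and (2). It is needed: without it, the rules $S\to F\,\mathtt a$, $F\,x\to G(x\cdot\mathtt a)$ and $G\,x\to\mathtt a\cdot x$ would give $\mathtt{aaa}$ the value $2$.

(ii) They also evaluate underivable judgments, and they return $0$ when a recursive call repeats (their Remark 9). This gives the same counts. An underivable judgment receives inside value $0$, since a non-zero value would exhibit a derivation. So rule instances with an underivable premise contribute nothing to (1), to (2) for $\beta\in\mathcal C$, or to (3). Along the remaining instances no call repeats, by Corollary 8 below.

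## 4. Proof of Correctness

### 4.1. Inside probabilities

Take a commuting indeterminate $y_{x:J}$ for each binding, and let $y^\Gamma$ be the product of those for the bindings in $\Gamma$. For any term $t$, define

$$[\![t]\!]_I=\sum_\Gamma \mathit{in}(\Gamma\vdash t:I)\,y^\Gamma\ \in K[y].$$

Place $[\![t]\!]_{[i,j]}$ in row $i-1$ and column $j$ of a matrix indexed by $0,\dots,n$, with zeros elsewhere. This gives a strictly upper triangular matrix $[\![t]\!]$.

**Lemma 7** *For every SMG and every term $t$,*

$$[\![t]\!]=\sum_{t\Rightarrow^*_\rho u}z^\rho\,[\![u]\!].$$

**Proof** Multiply (1) for $\Gamma\vdash t:I$ by $y^\Gamma$ and sum over $\Gamma$. By $(*)$, the environments of the premises may be chosen independently, and their monomials multiply to $y^\Gamma$. We obtain

$$\begin{aligned}
[\![x]\!]_I&=y_{x:I},\\
[\![a]\!]_I&=1\text{ if $I=[i,i]$ with $a_i=a$, and $0$ otherwise},\\
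[\![t_1\cdot t_2]\!]&=[\![t_1]\!]\,[\![t_2]\!],\\
[\![F\,t_1\cdots t_k]\!]_I&=\sum_{\tilde\sigma}\mathit{in}(\vdash F:\tilde\sigma\to I)\prod_{\ell\le k}\ \prod_{J\in\sigma_\ell}[\![t_\ell]\!]_J .
\end{aligned}\tag{4}$$

For $k=0$, the last line is just the definition of $[\![F]\!]_I$. When $\tilde t=\tilde x$, its double product is $y^{\tilde x:\tilde\sigma}$. By $(*)$, every derivable judgment about the body of a rule for $F$ has an environment of this form. So (1) for T-Rule gives

$$[\![F\,\tilde x]\!]=\sum_{r=(F\tilde x\to s)}z_r\,[\![s]\!].\tag{5}$$

Given terms $\tilde t$, let $h:K[y]\to K[y]$ simultaneously substitute $[\![t_\ell]\!]_J$ for each $y_{x_\ell:J}$ with $\ell\le k$. Apply it to matrices entrywise. It fixes $K$ and preserves sums and products, so (4) gives $h[\![s]\!]=[\![\,[\tilde t/\tilde x]s\,]\!]$ by induction on $s$. Applying $h$ to (5) therefore proves

$$[\![t]\!]=\sum_{t\Rightarrow_r t'}z_r\,[\![t']\!]\tag{6}$$

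for $t=F\,\tilde t$. A surrounding context of concatenations only multiplies both sides by fixed matrices on the left and right. Hence (6) holds for every non-normal $t$.

Iterating (6) gives, for every $t$ and $m$,

$$[\![t]\!]=\sum_{\substack{t\Rightarrow^*_\rho u\\ |\rho|<m}}z^\rho\,[\![u]\!]+\sum_{\substack{t\Rightarrow^*_\rho t'\\ |\rho|=m}}z^\rho\,[\![t']\!].$$

Every monomial in the second sum has degree at least $m$ in $z$. So the two sides of the lemma agree in all $z$-degrees below $m$, and $m$ is arbitrary. ∎

**Proof of Theorem 4** For a terminal word $u$, equations (4) show that $[\![u]\!]_{[1,n]}$ is $1$ if $u=W$ and $0$ otherwise. Take the $[1,n]$ entry of Lemma 7 for $t=S$. ∎

**Example 1** Kambe et al. use the rules $S\to\mathtt a$, $S\to F\,\mathtt a$, $F\,x\to x\cdot x$ and $F\,x\to F(x\cdot x)$ as their running example. Give them weights $z_1,\dots,z_4$, and let $W=\mathtt a^4$. With $X=[\![x]\!]$ we have $X^5=0$, so

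$$[\![F\,x]\!]=z_3X^2+z_3z_4X^4.$$

This formula lists all types of $F$ with their weights. For instance, the monomial $z_3\,y_{x:[1,2]}\,y_{x:[3,4]}$ in entry $[1,4]$ records the type $\{[1,2],[3,4]\}\to[1,4]$. □

**Corollary 8** *Let $\mathcal G$ be expansive. For each $\alpha\in\mathcal C$, the series $\mathit{in}(\alpha)$ is a polynomial over $\mathbb N$. The graph on $\mathcal C$ leading from conclusions of inferences to their premises is acyclic. Consequently, (1) and (2) determine finite values on $\mathcal C$ by well-founded recursion.*

**Proof** The series $\mathit{in}(\alpha)$ is the coefficient of a $y$-monomial in an entry of some $[\![t]\!]$, where $t$ is $S$ or does not contain $S$. (For a judgment $\vdash F:\tilde\sigma\to I$, take $t=F\,\tilde x$.) A normal term $u$ has a matrix over $\mathbb N[y]$. This matrix vanishes when $|u|>n$, being a product of $|u|$ strictly upper triangular matrices of size $n+1$. By Lemma 3, the sum in Lemma 7 thus has finitely many non-zero terms, which proves the first claim.

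It follows that each $\alpha\in\mathcal C$ has finitely many derivation trees. All premises of inferences are derivable, so going repeatedly around a cycle would produce infinitely many. ∎

### 4.2. Outside probabilities

**Lemma 9** *Let $\mathcal G$ be expansive and $P_W(\phi)>0$. For each rule $r=(F\,\tilde x\to s)$,*

$$\sum_{\tilde\sigma,I}\mathit{outside}(\vdash F:\tilde\sigma\to I)\;\mathit{inside}(\tilde x:\tilde\sigma\vdash s:I)=\frac{\partial P_W}{\partial z_r}(\phi).$$

**Proof** Define column vectors $d$ and $b$ indexed by $\mathcal C$. Let $d_\alpha$ be the value of $\partial\,\mathit{in}(\alpha)/\partial z_r$ at $\phi$. Let $b_\alpha=\mathit{inside}(\tilde x:\tilde\sigma\vdash s:I)$ if $\alpha$ is $\vdash F:\tilde\sigma\to I$, and $b_\alpha=0$ otherwise.

By Corollary 8, (1) is an identity of polynomials on $\mathcal C$, and differentiating it gives $d=b+Md$. Equation (2) says that the row vector $o$ of outside probabilities satisfies $o=\delta+oM$. Hence

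$$o\,b=o\,(d-Md)=(o-oM)\,d=\delta\,d=d_{\alpha_0}.$$

By Theorem 4, this is the claim. ∎

### 4.3. Re-estimation

We use the weighted AM-GM inequality. For positive numbers $v_i$ and positive weights $p_i$ of sum $1$, it states that $\sum_i p_iv_i\ge\prod_i v_i^{p_i}$, with equality only when all $v_i$ are equal.

**Proof of Theorem 5** The iteration is well defined by Corollary 8. For each $q$, let $\rho$ range over the finitely many sequences with $S\Rightarrow^*_\rho W_q$ and $\phi^\rho>0$. The weights $p_q(\rho)=\phi^\rho/P_{W_q}(\phi)$ sum to $1$. Write $|\rho|_r$ for the number of occurrences of $r$ in $\rho$. Since $z_r\,\partial z^\rho/\partial z_r=|\rho|_r\,z^\rho$, Lemma 9 turns (3) into

$$c(r)=\sum_q\sum_\rho p_q(\rho)\,|\rho|_r .$$

Call $r$ *used* if it occurs in one of these sequences, that is, if $c(r)>0$. For a used rule, both $\phi(r)$ and $\phi'(r)$ are positive, and we put $\theta(r)=\phi'(r)/\phi(r)$. Dropping from $L(\phi')$ the sequences with $\phi^\rho=0$ and applying AM-GM, we get

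$$\frac{L(\phi')}{L(\phi)}\ \ge\ \prod_q\sum_\rho p_q(\rho)\,\theta^\rho\ \ge\ \prod_q\prod_\rho(\theta^\rho)^{p_q(\rho)}\ =\prod_{r\text{ used}}\theta(r)^{c(r)}\ =\prod_{F:\,c_F>0}g_F^{-c_F},$$

where, by AM-GM again,

$$g_F:=\prod_{\text{used }r\in\mathcal R_F}\left(\frac{\phi(r)}{\phi'(r)}\right)^{\phi'(r)}\ \le\sum_{\text{used }r\in\mathcal R_F}\phi(r)\ \le\ 1 .$$

Thus $L(\phi')\ge L(\phi)$.

If equality holds, then $g_F=1$ whenever $c_F>0$. On the used rules of such an $F$, the functions $\phi$ and $\phi'$ are then proportional and both have sum $1$. So they agree on all of $\mathcal R_F$. When $c_F=0$, they agree by definition. ∎

## 5. Conclusions

We have proved the correctness of the inside-outside algorithm for all expansive SMGs without matching type derivations to rewriting sequences. The copying of arguments is handled by the fact that substitution into polynomials preserves sums and products. Expansiveness is used only to make the series finite, and Theorem 4 holds without it. It would be interesting to find an equally elementary argument for higher-order grammars, whose arguments would denote functions on matrices.
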